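# Limits of Indifference Pricing in Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-horizon hydroelectric pricing game of Garcia, Campos-Nañez and Reitzes (2005), with $n$ generators of equal production capacity, $d<n$ of which are needed to meet demand. Those authors describe equilibria in which generators bid their "indifference" prices, and a procedure for learning them under a monotonicity assumption. We show that, when inflows may be correlated across reservoirs, there need not be a pure equilibrium to learn. If $2\le d\le n-2$, then for every discount factor some market has no pure Markov perfect $\varepsilon$-equilibrium for small $\varepsilon$. History-dependent pure strategies can fail as well, if the discount factor is small or generators are numerous. If $d=1$ and $n\ge3$, some market has no pure Markov perfect $\varepsilon$-equilibrium in which rejected generators bid their indifference prices. Together these ranges are exact when ties are broken by a fixed priority and strategies may depend on the date. The main tool shows that, for $d+2\le n\le2d$, spillage can reproduce up to scale any pattern of externalities among the bidders.

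Subject Classification: Games: Stochastic, Bidding/Auctions; Natural Resources: Energy, Water Resources.

## 1 Introduction

The cost of hydroelectric power is an opportunity cost: water released today cannot be sold in a later period of scarcity. Garcia, Campos-Nañez and Reitzes (2005), hereafter GCR, build a theory of dynamic bidding on this observation, extending the duopoly analysis of Garcia, Reitzes and Stacchetti (2001). They assume that the $n$ generators have equal production capacity and that demand equals the output of $d$ of them. In their Markov Perfect Equilibrium (MPE), each generator bids the price at which releasing and storing are equally attractive, except that the marginal generator bids just below the first rejected offer.

Their two theorems are conditional. The first concerns a fixed point of the indifference-price map, if there is one. The second, on convergence of a learning procedure to such a point, assumes that the map is monotone. GCR leave more general conditions for monotonicity to future work. This paper asks how much of the theory can hold with no such condition.

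The difficulty is that a generator with several rivals has several indifference prices. The value of withholding depends on which rival takes its place, and the value of releasing depends on which rival it displaces. We show that equal capacities place no restriction on the shape of this dependence. For $d+2\le n\le 2d$, spillage can generate any table of values for the possible dispatches, up to scale and a common shift in indifference prices (Theorem 1).

We then determine where existence fails. All strategies in this paper are pure.

- If $2\le d\le n-2$, then for every discount factor some market has no approximate MPE of any form. For small discount factors, or with sufficiently many generators, some market has no approximate Nash equilibrium even in history-dependent strategies (Theorem 2).
- If $d=1$ and $n\ge3$, then for every discount factor some market has no approximate MPE in which rejected generators bid their indifference prices (Theorem 4).
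- If ties are broken by a fixed priority and strategies may depend on the date, approximate MPE always exist for $d=1$ and for $d=n-1$. For $d=n-1$, the rejected generator can be taken to bid its indifference price, truncated to the permitted range (Theorem 3).

The negative results hold both for a fixed priority and for the random tie-breaking of GCR. They use inflows that are independent over time and correlated, but not identical, across reservoirs. The tolerances $\varepsilon$ they exclude are small, and we have not tried to optimize them.

The closest work outside the hydro literature concerns auctions with externalities. For a single item sold at the first price, pure equilibria exist by Funk (1996) and Jehiel and Moldovanu (1996). Paes Leme, Syrgkanis and Tardos (2012) strengthen this result and apply it to finite sequences of auctions; see also Narayan, Prebet and Vetta (2019). Theorem 3 adapts their reasoning to bounded bids and an infinite horizon, and we include it to show that our counterexamples are sharp. Cycles of externalities among three bidders are also familiar from this literature. Paes Leme et al. give a nonexistence example, in which two items are sold in simultaneous auctions and one bidder needs both. Ours has a homogeneous good, a single price, and one block per bidder.

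In electricity auctions, von der Fehr and Harbord (1993) show that pure equilibria can fail when uncertain demand may make a firm indispensable. In our examples demand is known, and no generator is indispensable in the state where equilibrium breaks down. Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) construct equilibria for dynamic price competition with stocks that are not replenished. Our requirement on rejected bidders is a version of the "cautious" equilibrium of Bergemann and Välimäki (1996).

Section 2 presents a four-generator example, and section 3 gives the general model. Section 4 treats existence of equilibrium. Section 5 treats indifference bidding and learning.

## 2 Illustrative Example

Four generators are placed on a ring. Each has a reservoir of size 6, starts with 4 units of water, and needs 4 units to run. Demand equals the output of two generators, a sale at the price cap earns 1, and the discount factor is $\beta$. In each period the inflow vector is

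- $(3,3,3,3)$, with probability $1/2$;
- each of the four rotations of $(0,2,1,1)$, with probability $40/532$;
- each of the four rotations of $(0,1,2,1)$, with probability $24/532$;
- the $i$th unit vector $e_i$, with probability $i/532$.

The two generators dispatched in period 0 cannot run in period 1, so the other two then sell at the cap. After those sales, the stocks do not depend on who sold first unless the first inflow was $(3,3,3,3)$. In that case the generators that waited have spilled one unit. They hold 2 units, while their rivals hold 3.

A generator earns the cap in period 2 if it can run and at most one rival can. Ignore the inflows $e_i$ for the moment, and drop terms that do not depend on the initial dispatch. In multiples of $u=\beta^2/133$, the expected discounted rents from period 2 are as follows, up to rotation.

| Idle in period 0 | Generator 1 | Generator 2 | Generator 3 | Generator 4 |
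|---|---|---|---|---|
| $\{1,2\}$ | 8 | 3 | 19 | 19 |
| $\{1,3\}$ | 5 | 18 | 5 | 18 |

Suppose that the rents from periods 1 and 2 are the only future profits. The opening bids can lead to three kinds of outcome.

**Case 1** *Generators 1 and 2 are idle.* By withdrawing, generator 4 would earn $\beta$ from period 1, and its entry in the table would fall from 19 to 8 or 5. It therefore requires a price of at least $\beta-14u$. By undercutting, generator 2 would raise its entry from 3 to 18 or 19. It therefore undercuts any price above $\beta-15u$.

**Case 2** *Generators 1 and 3 are idle.* Both undercut any price above $\beta-14u$. One of them, say 3, has probability at least $1/2$ of being last in the merit order. If generator 2 withdraws, its expected entry is then at least $(8+3)/2$. It therefore requires a price of at least $\beta-12.5u$.

**Case 3** *A lottery among tied bidders decides the dispatch.* Every tied bidder must then be indifferent at the same price. Their indifference prices differ by multiples of $u/2$ if two or three are tied, and coincide if all four are tied. Now restore the inflows $e_i$. They lower every indifference price of generator $i$ by $iu/8$, so no two tied bidders have the same price.

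This last adjustment moves the comparisons in Cases 1 and 2 by at most $3u/8$. Hence none of the cases is an equilibrium. Section 4 shows when the omitted profits can be neglected.

## 3 A General Formulation

Generator $i\in N=\{1,\dots,n\}$ has a stock $s_i\in\{0,\dots,K_i\}$. Every generator has production capacity $x$, and demand is $dx$ for an integer $1\le d<n$. This is Assumption 1 of GCR. Generator $i$ is *available* if $s_i\ge x$. We scale money so that $x$ units sold at the cap earn 1, and bids lie in $[0,1]$.

Available generators are ranked by their bids. The first $d$ of them, or all if there are fewer, form the dispatch set $W$. Each is paid the highest accepted bid $p$, and the other available generators are *rejected*. Equal bids are ranked either uniformly at random, as in GCR (the *lottery rule*), or by a fixed order (the *priority rule*). Results hold for both rules unless we say otherwise.

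Stocks evolve according to
$$s_i'=\min\{s_i-x\,\mathbf 1[i\in W]+\xi_i,\;K_i\}.$$
The inflow vectors $\xi$ are independent and identically distributed over time, with finite support in the nonnegative integer vectors. Their components may be dependent. Payoffs are expected revenues, discounted by $\beta\in(0,1)$.

A state is *scarce* if at most $d$ generators are available. In a scarce state the dispatch does not depend on the bids, and any available generator can earn 1 by bidding 1. In any other state with price $p>0$, an available generator can *undercut* by bidding just below $p$. It is then dispatched with certainty and paid at least its bid. In inequalities derived from this deviation, we let the undercutting margin tend to zero.

### 3.1 Strategies and Equilibrium

A strategy assigns a bid to each public history of states, bids, dispatches and inflows. A profile is an *$\varepsilon$-equilibrium at $s$* if, starting from $s$, no generator can gain more than $\varepsilon$ by changing its strategy.

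A profile is *Markov* if bids depend only on the date and the state. It is an *$\varepsilon$-MPE* if it is also an $\varepsilon$-equilibrium from every date and state. The stationary equilibria of GCR are a special case. Some tolerance is needed even for those, since their marginal bidder undercuts by a positive amount.

### 3.2 Tables and Indifference Prices

A *table* $v$ assigns a number $v_i(W)$ to each bidder $i$ and each set $W$ of $d$ bidders. The auction $G(v)$ is the one-period game with the above dispatch rule and payoffs $p\,\mathbf 1[i\in W]+v_i(W)$.

We write $A+i$ and $A-i$ for adding and removing an element. For $|A|=d-1$ and distinct $i,j\notin A$, define the *pairwise indifference price*
$$\tilde p_i(j;A)=v_i(A+j)-v_i(A+i).$$
At this price, $i$ is indifferent between selling alongside $A$ and leaving the sale to $j$. We omit $A$ when $d=1$ or $d=n-1$, since it is then determined.

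At each date and non-scarce state, a Markov profile determines a table of discounted continuation values for the available generators. In an $\varepsilon$-MPE the bids form an $\varepsilon$-equilibrium of the corresponding auction.

Suppose the dispatch set $W$ is certain. The indifference price of a rejected generator $j$ is then the expectation of $\tilde p_j(h;W-h)$, where $h$ is the last accepted generator. An $\varepsilon$-MPE has *indifference bidding* if, whenever the dispatch set is certain, every rejected generator bids within $\varepsilon$ of this price truncated to $[0,1]$. This is the behavior that Theorem 1 of GCR prescribes for supra-marginal players. We impose nothing on the other players.

### 3.3 Changing the Discount Factor

For Markov strategies, a counterexample with a small discount factor yields one with any larger factor. A *flood* is an inflow vector, outside the support of the original law, with equal entries large enough to fill every reservoir.

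**Lemma 1:** *Let the market $M$ have discount factor $\gamma<\beta$. Let $M'$ have discount factor $\beta$, with a flood replacing the inflow independently in each period with probability $1-\gamma/\beta$. Every $\varepsilon$-MPE of $M'$ is an $\varepsilon$-MPE of $M$, with the same pairwise indifference prices.*

**Proof:** The date of the first flood does not depend on play, and the state after it is fixed. Under a Markov profile, the expected payoff after that flood therefore depends on neither the current state nor the intervening bids. The expected payoff before it equals the payoff in $M$, because $\beta^t(\gamma/\beta)^t=\gamma^t$. Thus each generator's continuation values in the two markets differ by a constant at each date. Any deviation in $M$ yields the same gain in $M'$ if it is followed until the first flood and then abandoned. ■

## 4 Existence of Equilibrium

We first find tables for which $G(v)$ has no equilibrium, and then show that hydro markets generate them.

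### 4.1 Auctions without Equilibrium

Ties need care, because the lottery rule lets pure bids produce random outcomes. A tie among accepted bidders, or among rejected ones, randomizes the consequences of a deviation. A tie across the margin randomizes the dispatch itself.

To cover both possibilities, let $\operatorname{gap}(v)$ be the infimum of the $\eta\ge0$ for which one of the following conditions holds.

**(A)** There are a dispatch set $W$ and probability vectors $\rho$ on $W$ and $\tau$ on $N\setminus W$ such that, for all $i\in W$ and $j\notin W$,
$$\sum_{k\notin W}\tau_k\,\tilde p_i(k;W-i)\;\le\;\sum_{h\in W}\rho_h\,\tilde p_j(h;W-h)+2\eta .$$

**(B)** There are disjoint sets $A,T$ with $|A|<d<|A|+|T|$ and the following property. When $W$ consists of $A$ and a uniformly random $(d-|A|)$-subset of $T$, the numbers
$$\bar p_i=E[v_i(W)\mid i\notin W]-E[v_i(W)\mid i\in W],\qquad i\in T,$$
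lie within $2n\eta$ of one another.

Each $\bar p_i$ is an average of pairwise indifference prices. To see this, draw $d-|A|-1$ members of $T-i$, and complete the dispatch either with $i$ or with one more random member of $T-i$.

Both conditions thus involve only differences of indifference prices. For $\kappa>0$ and constants $a_i,b$,
$$v'_i(W)=\kappa v_i(W)+a_i+b\,\mathbf 1[i\notin W]\quad\Longrightarrow\quad \operatorname{gap}(v')=\kappa\operatorname{gap}(v). \tag{1}$$

**Lemma 2:** *Suppose all pairwise indifference prices of $v$ lie in $[0,1-2\eta)$. If $G(v)$ has an $\eta$-equilibrium, then $\operatorname{gap}(v)\le\eta$.*

**Proof:** Let $p$ be the equilibrium price. Suppose first that the dispatch set $W$ is certain. Let $\rho$ be the law of the last accepted bidder and $\tau$ the law of the first rejected bidder. A rejected bidder $j$ who undercuts displaces a bidder with law $\rho$, so
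$$p\le\sum_h\rho_h\,\tilde p_j(h;W-h)+\eta. \tag{2}$$
This also holds trivially if $p=0$. In particular, $p<1-\eta$.

The lowest rejected bid is below 1. Otherwise an accepted bidder could raise the price almost to 1 without changing $W$, and gain more than $\eta$. An accepted bidder $i$ who bids 1 is therefore replaced by a bidder with law $\tau$, so
$$p\ge\sum_k\tau_k\,\tilde p_i(k;W-i)-\eta. \tag{3}$$
Inequalities (2) and (3) give (A).

Now suppose the dispatch set is random. Let $A$ be the set of bidders below $p$, and $T$ the set of bidders at $p$. Each $i\in T$ is dispatched with probability $f=(d-|A|)/|T|\in[1/n,1-1/n]$.

If $p<\bar p_i$, then $p<1$. Bidding 1 produces the conditional law of $W$ given $i\notin W$, and gains $f(\bar p_i-p)$. If $p>\bar p_i$, then $p>0$. Undercutting produces the conditional law given $i\in W$, and gains $(1-f)(p-\bar p_i)$. Hence
$$|p-\bar p_i|\le n\eta\qquad(i\in T), \tag{4}$$
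which gives (B). ■

**Lemma 3:** *For $d\ge2$ and $n=d+2$, some table has a positive gap.*

**Proof:** Number the bidders modulo $n$. Put $y(1)=4$, $y(-1)=0$, and $y(t)=1$ for every other nonzero residue $t$. For $\theta\ge0$ and $i=1,\dots,n$, define
$$v_i(W)=\begin{cases}i\theta& i\in W,\\ y(k-i)& N\setminus W=\{i,k\}.\end{cases}$$

First take $\theta=0$. The sum on the right of (A) is then $v_j(W)$, whatever $\rho$ is.

Suppose the rejected bidders are neighbors $k$ and $k+1$. For $j=k+1$ the right-hand sum is 0. For the accepted bidder $i=k-1$, the left-hand sum is an average of $y(1)=4$ and $y(2)=1$, where we use $n\ge4$. It is at least 1.

Suppose the rejected bidders are not neighbors. The right-hand sum is then 1. One of them, say $k$, has $\tau_k\le1/2$, so it remains rejected with probability at least $1/2$ when an accepted bidder withdraws. Bidder $i=k-1$ is accepted, and its left-hand sum is at least $y(1)/2=2$.

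In both cases (A) requires $2\eta\ge1$. For general $\theta$ it requires $2\eta\ge1-n\theta$.

In (B), each difference $\bar p_i-\bar p_j$ with $i\ne j$ equals a constant minus $(i-j)\theta$. There are finitely many choices of $A,T,i,j$. We may therefore choose $\theta\in(0,1/n)$ so that none of these differences vanishes. ■

### 4.2 From Markets to Auctions

Let $d+2\le n\le2d$, and let $\nu$ be a probability distribution on $\{0,1,2\}^n$. The *basic market* $M(\nu)$ has $x=4$, $K_i=6$ and initial stocks $(4,\dots,4)$. Its inflow is $(3,\dots,3)$ with probability $1/2$, and is otherwise drawn from $\nu$.

Let $W$ be the dispatch in period 0. Exactly the $n-d\le d$ generators outside $W$ are available in period 1, so that period is scarce. There are two possibilities for the stocks after its dispatch.

- If the first inflow was $\omega\in\{0,1,2\}^n$, the stocks equal $\omega$, whatever $W$ was.
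- If it was $(3,\dots,3)$, generator $i$ holds $2+\mathbf 1[i\in W]$.

In the second case, another inflow $(3,\dots,3)$ makes everyone available. An inflow $\omega\in\{0,1,2\}^n$ instead makes available the set
$$S(W,\omega)=\{i:\omega_i+\mathbf 1[i\in W]\ge2\}.$$
Define the tables
$$R_i^\omega(W)=\mathbf 1\big[\,i\in S(W,\omega)\text{ and }|S(W,\omega)|\le d\,\big].$$
The expected discounted revenue from selling at the cap in the scarce states of periods 1 and 2 is then
$$g_i(W)=\beta\,\mathbf 1[i\notin W]+\frac{\beta^2}{4}\sum_\omega\nu(\omega)R^\omega_i(W)+a_i, \tag{5}$$
where $a_i$ does not depend on $W$.

If $R_i^\omega(A+j)=1$ with $i\notin A+j$, then $\omega_i=2$ and $S(A+i,\omega)\subseteq S(A+j,\omega)$. Hence $R_i^\omega(A+i)=1$. It follows that all pairwise indifference prices of $g$ lie in $[\beta-\beta^2/4,\ \beta]$.

**Lemma 4:** *Consider $M(\nu)$, possibly enlarged by generators that cannot be available before period 3. Take an $\varepsilon$-equilibrium at the initial state, and let $\Lambda$ be its total expected discounted revenue from period 3 onward. Its opening bids form an $\eta$-equilibrium of $G(g)$, where*
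$$\eta=(n+1)\varepsilon+2\Lambda .$$

**Proof:** Let $p_t$ be the price in period $t$, and put
$$Z=\beta^2E\big[p_2\,\mathbf 1[\text{period 2 is not scarce}]\big].$$
Strategies are pure, so the history determines $p_2$. Generator $i$ can follow its strategy until period 2 and then undercut whenever it is available and the state is not scarce. It loses at most its own share $\Lambda_i$ of $\Lambda$. Therefore
$$\beta^2E\big[p_2\,\mathbf 1[i\text{ is rejected in period 2}]\big]\le\varepsilon+\Lambda_i.$$
Someone is rejected in every non-scarce state. Summing over the $n$ original generators gives $Z\le n\varepsilon+\Lambda$.

The equilibrium payoff of $i$ exceeds its payoff in $G(g)$ by at most $Z+\Lambda$. On the other hand, any opening bid followed by bidding 1 forever earns at least the corresponding payoff in $G(g)$. So no deviation in $G(g)$ gains more than $\varepsilon+Z+\Lambda$. ■

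We always have $\Lambda\le d\beta^3/(1-\beta)$, which suffices for small $\beta$. Patient generators might sustain high prices by threats, but enough additional competitors prevent this. A *fringe* generator has $x=4$ and $K_i=6$, starts with one unit, and receives one unit in every period. It first becomes available in period 3.

**Lemma 5:** *Add $m>3d+d/(1-\beta)$ fringe generators to $M(\nu)$. Along any sequence of $\varepsilon$-equilibria at the initial state with $\varepsilon\to0$, we have $\Lambda\to0$.*

**Proof:** A fringe generator is available in period $t\ge3$ unless it was dispatched in one of the three preceding periods. At least $m-3d$ of them are therefore available. Each can undercut in period $t$ whenever it is available, at the cost of at most its equilibrium revenue from $t$ onward. Summing these constraints over the fringe gives
$$(m-3d)\,\beta^tE[p_t]\le m\varepsilon+d\sum_{t'\ge t}\beta^{t'}E[p_{t'}].$$

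Any subsequence has a further subsequence along which every $E[p_t]$ converges, say to $P_t$. Let $P=\sup_{t\ge3}P_t$. Dominated convergence gives $(m-3d)P\le dP/(1-\beta)$, so $P=0$. Dominated convergence then gives $\Lambda\to0$. ■

### 4.3 Spillage Generates Every Table

**Theorem 1:** *Let $d+2\le n\le2d$, and let $v$ be any table. There are $\kappa>0$ and a distribution $\nu$, with uniform one-dimensional marginals, such that for every $\beta$ the table (5) has the form*
$$g_i(W)=\kappa\beta^2v_i(W)+a_i'+b\,\mathbf 1[i\notin W]$$
*for some constants $a_i'$ and $b$.*

**Proof:** We first show that the tables $R^\omega$ span the space of all tables. Let $z$ be orthogonal to all of them, and write $z(W,T)=\sum_{i\in T}z_i(W)$.

Take $C\subseteq T$ with $|T|=d+1$. Let $\omega$ equal 1 on $C$, 2 on $T\setminus C$, and 0 elsewhere. The table $\sum_kR^{\omega_ke_k}$ has entries $\mathbf 1[i\in S(W,\omega)]$. Moreover, $|S(W,\omega)|>d$ exactly when $C\subseteq W$, and then $S(W,\omega)=T$. Thus $\sum_kR^{\omega_ke_k}-R^\omega$ has entries $\mathbf 1[i\in T]\,\mathbf 1[C\subseteq W]$, and
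$$\sum_{W\supseteq C}z(W,T)=0. \tag{6}$$

Put $\alpha(W)=-z(W,W)$. Applying (6) with $C=W$ and $T=W+j$ gives
$$z_j(W)=\alpha(W)\qquad(j\notin W). \tag{7}$$

Next fix $C$ with $|C|=d-1$, and let $T=C+j+j'$. By (7), the terms $W=C+j$ and $W=C+j'$ in (6) vanish. For $k\notin T$, the term $W=C+k$ equals
$$\zeta_k=\alpha(C+k)-z_k(C+k).$$
Hence the numbers $\zeta_k$, $k\notin C$, sum to zero after any two of them are deleted. There are $n-d+1\ge3$ of them. All their pairwise sums are equal, so they are all equal, and so they are all zero.

Consequently $z_k(W)=\alpha(W)$ for $k\in W$ as well. Then $\alpha(W)=-d\,\alpha(W)$, which gives $z=0$.

We may therefore write $v=\sum_\omega\lambda(\omega)R^\omega$ with real coefficients. If at least $n-1$ entries of $\omega$ equal 2, then $R^\omega=0$, so its coefficient is free. For each $i$ and each $c\in\{0,1\}$, use the vector with $\omega_i=c$ and all other entries 2 to arrange that $\sum_{\omega:\omega_i=c}\lambda(\omega)=0$. These adjustments do not interfere with one another. Then use $(2,\dots,2)$ to arrange that $\sum_\omega\lambda(\omega)=0$.

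For small $\kappa>0$, the formula $\nu(\omega)=3^{-n}+4\kappa\lambda(\omega)$ now defines a probability distribution with uniform marginals. By symmetry, $3^{-n}\sum_\omega R_i^\omega(W)$ depends only on whether $i\in W$. Substitution in (5) completes the proof. ■

### 4.4 Markets without Equilibrium

**Theorem 2:** *Let $2\le d\le n-2$. There are markets with $x=4$ and $K_i=6$ that have the following properties.*

*(a) For every sufficiently small $\beta$, some market and initial state admit no pure $\varepsilon$-equilibrium, for some $\varepsilon>0$.*

*(b) For every $\beta\in(0,1)$, some market admits no pure $\varepsilon$-MPE, for some $\varepsilon>0$.*

*(c) The conclusion of (a) holds for any $\beta\in(0,1)$ such that $n>4d+2+d/(1-\beta)$.*

*If $n=d+2$, all generators in (a) and (b) can be given the same marginal inflow distribution.*

**Proof:** Since $d\ge2$, we have $d+2\le2d$. Apply Theorem 1 with $d+2$ generators to the table of Lemma 3. By (1), $\operatorname{gap}(g)=c\beta^2$ for a constant $c>0$. The pairwise indifference prices of $g$ lie in $[0,\beta]$. By Lemma 2, $G(g)$ has no $\eta$-equilibrium when
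$$\eta<\min\{c\beta^2,\ (1-\beta)/2\}. \tag{8}$$

For (a), add $n-d-2$ generators with no water and no inflow, and take $\varepsilon=\beta^3$. Lemma 4 would turn an $\varepsilon$-equilibrium into an $\eta$-equilibrium of $G(g)$ with $\eta=O(\beta^3)$. This contradicts (8) for small $\beta$.

Part (b) follows from (a) and Lemma 1. Floods preserve equality of the marginal distributions.

For (c), add $m=n-d-2$ fringe generators instead. If $\varepsilon$-equilibria existed for arbitrarily small $\varepsilon$, Lemmas 4 and 5 would give $\eta$-equilibria of $G(g)$ for arbitrarily small $\eta$. This again contradicts (8). ■

Payoffs are continuous in the inflow law, in total variation, uniformly over strategy profiles. Each nonexistence statement therefore persists, with $\varepsilon/2$ in place of $\varepsilon$, for all nearby inflow laws.

**Example 1** The three cases of section 2 show that the table $g$ of that market has a positive gap. The market therefore has no pure equilibrium for small $\beta$. At $\beta=0.9$, it has none once 27 fringe generators are added.

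### 4.5 One Generator Accepted or One Rejected

Theorem 2 uses at least two accepted and two rejected generators. The next result shows that both are needed.

**Theorem 3:** *Under the priority rule, every market with $d=1$ or $d=n-1$ has a pure $\varepsilon$-MPE, possibly date-dependent, for every $\varepsilon>0$. If $d=n-1$, it has one with indifference bidding.*

**Proof:** Let $1/\delta$ be a positive integer. We first show that every auction $G(v)$ of either kind has a $\delta$-equilibrium in which all bids are multiples of $\delta/2$. Round $\tilde p_i(j)$ to a nearest multiple $r_{ij}$ of $\delta$. It suffices to bound by $\delta/2$ the gains computed from the rounded prices.

Suppose $d=1$, and let $r=\min_{i\ne j} r_{ij}$.

- If $0\le r<1$, choose $i,j$ with $r_{ij}=r$. Let $i$ bid $r$, let $j$ bid $r+\delta/2$, and let the others bid 1. Bidder $i$ can raise the price by at most $\delta/2$ and gains nothing by yielding to $j$. Any other bidder $k$ gains at most $r-r_{ki}\le0$ by winning.
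- If $r\ge1$, everyone bids 1. The winner cannot withdraw, and no other bidder gains by winning.
- If $r<0$, let $i$ have the highest priority among bidders with $r_{ij}<0$ for some $j$. Let $i$ bid 0, let such a $j$ bid $\delta/2$, and let the others bid 1. Bidder $i$ gains at most $\delta/2$. Only a bidder $k$ of higher priority can displace $i$, at price 0, and it has $r_{ki}\ge0$.

Suppose $d=n-1$, and let $r=\max_{i\ne j} r_{ij}$.

- If $0<r\le1$, choose $i,j$ with $r_{ij}=r$. Let $i$ bid $r$, let $j$ bid $r-\delta/2$, and let the others bid 0. Bidder $i$ gains nothing by displacing $j$. An accepted bidder $k$ gains at most $\delta/2$ by raising the price or by withdrawing, since $r_{ki}\le r$.
- If $r\le0$, everyone bids 0. The rejected bidder cannot enter, and no other bidder gains by withdrawing.
- If $r>1$, let $i$ have the lowest priority among bidders with $r_{ij}>1$ for some $j$. Let $i$ bid 1, let such a $j$ bid $1-\delta/2$, and let the others bid 0. Bidder $i$ gains nothing by entering, and the price can rise by at most $\delta/2$. Only a bidder $k$ of lower priority than $i$ can withdraw, and it has $r_{ki}\le1$.

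In the last three cases, the rejected bid is within $\delta/2$ of the truncated indifference price.

Now truncate the market at a horizon $H$ and apply this construction by backward induction, with bids of 1 in scarce states. At each date there are finitely many possible assignments of bids to states. A diagonal argument gives a sequence $H\to\infty$ along which the assignment at every date is eventually constant.

By discounting, the continuation tables converge to those of the limiting profile. In that profile, a deviation in a single period gains at most $\delta$. An arbitrary deviation therefore gains at most $\delta/(1-\beta)$. The bound on rejected bids also passes to the limit. Take $\delta\le(1-\beta)\varepsilon$. ■

The priority order is essential only in the cases $r<0$ for $d=1$ and $r>1$ for $d=n-1$. When $\beta\le1/2$, continuation values lie in $[0,1]$, so the latter case cannot occur. The result for $d=n-1$ then holds under the lottery rule too.

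## 5 Limits to Learning Dynamic Equilibrium

For $d=1$, the equilibrium just constructed may rely on a rejected generator bidding below its indifference price, in order to discipline the winner. The update rule of GCR moves rejected bids toward indifference prices. We now show that this can be incompatible with equilibrium.

### 5.1 Three Generators

**Theorem 4:** *Let $d=1$, $n\ge3$ and $\beta\in(0,1)$. There are a market with $x=K_i=4$ and an $\varepsilon>0$ for which no pure $\varepsilon$-MPE has indifference bidding.*

**Proof:** By Lemma 1 we may take $\beta$ small. By adding generators with no water and no inflow, we may take $n=3$. Indices are modulo 3.

Let $\theta=1/100$. The inflow is $(2,1,0)$, $(0,2,1)$ or $(1,0,2)$, each with probability $(1-\theta\beta)/3$. We call these inflows *regular*. With the remaining probability $\theta\beta$ it is the *burst* $(4,0,0)$.

Put $\varepsilon=\beta^4$, and suppose that an $\varepsilon$-MPE with indifference bidding exists. Write $V_i$ for its values. All $O(\cdot)$ bounds below are uniform over dates, states and such equilibria. A generator is *alone* if it is the only one available.

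*Step 1: Prices.* Consider a non-scarce state whose continuation values are at most $B$. Some available generator is dispatched with probability at most $1/2$ and can undercut, so $p\le2(B+\varepsilon)$. Since always $B=O(\beta)$,
$$V_i=\mathbf 1[i\text{ is alone}]+O(\beta). \tag{9}$$

Suppose next that all pairwise indifference prices lie in $[0,1/2]$ and that $i$ wins with certainty. The lowest rejected bid is at most $p+\varepsilon$, since otherwise $i$ would raise its bid. Indifference bidding and (3) then give
$$p=\min_{j\ne i}\tilde p_j(i)+O(\varepsilon),\qquad p\ge\tilde p_i(j^*)-\varepsilon, \tag{10}$$
where the second inequality applies if $j^*$ is the unique lowest rejected bidder. If the winner is random, (4) applies instead.

*Step 2: Values to first order.* Suppose exactly two generators, $j$ and $k$, are available. For $h\in\{j,k\}$, let $w_h$ and $\ell_h$ be its discounted continuation values after releasing and withholding, and put $c_h=\ell_h-w_h$.

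The generator that withholds remains available. By (9),
$$w_h=O(\beta^2),\qquad \ell_h=\beta\phi+O(\beta^2),$$
where $\phi\ge1/3$ is the probability that a regular inflow leaves the third generator unavailable. Hence $c_h\in[0,1/2]$. By (10) and (4),
$$V_h=w_h+\max\{c_j,c_k\}+O(\varepsilon). \tag{11}$$
Moreover, $j$ wins with certainty if $c_k-c_j$ exceeds a fixed multiple of $\varepsilon$.

We obtain the following estimates.

- With two generators available, each has value $\beta\phi+O(\beta^2)$, and the third has value $O(\beta^2)$.
- With three available, nobody can be alone in the next period. Then $B=O(\beta^2)$, and all values are $O(\beta^2)$.
- If $h$ is alone, then $V_h=1+O(\beta^2)$. Any other generator has value $\beta\Pr(\text{it is alone next period})+O(\beta^2)$.

*Step 3: Values at date 1.* Start with all reservoirs full. Suppose $i$ releases at date 0 and holds $r\in\{0,1,2\}$ at date 1. Put $j=i+1$ and $k=i+2$. In this step, equalities hold up to $O(\beta^3)$.

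Barring a burst, a generator that releases at date 1 is available at date 3 only if it receives 2 units twice. When $j$ receives 2, generator $i$ receives 0. When $k$ receives 2, generator $i$ receives 1. Thus $j$ is alone on such a return, while $k$ is alone only if $r<2$. Step 2 gives
$$w_j=\frac{\beta^2}{9},\qquad w_k=\frac{\beta^2}{9}\,\mathbf 1[r<2].$$

Now let $h\in\{j,k\}$ withhold at date 1. After a regular inflow it is alone, unless $r=2$ and $i$ receives 2. In that event, the generator that has just released holds at most one unit, so $h$ has value $\beta+O(\beta^2)$. After a burst, $h$ is alone exactly when $h=1$. Therefore
$$\ell_h=L_r+\theta\beta^2\,\mathbf 1[h=1],$$
where $L_0=L_1=\beta(1-\theta\beta)$ and $L_2=\frac23\beta(1-\theta\beta)+\frac13\beta^2$.

If $r=2$, then $c_k-c_j\ge(1/9-\theta)\beta^2-O(\beta^3)$, so $j$ releases. By (11),
$$\begin{aligned}
r<2:&\quad V_k=L_r+\theta\beta^2\,\mathbf 1[i\ne1], & V_j&=V_k;\\
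r=2:&\quad V_k=L_2+\theta\beta^2\,\mathbf 1[k=1], & V_j&=V_k+\beta^2/9 .
\end{aligned} \tag{12}$$

Finally, Step 2 gives $V_i=u_r\beta^2$. Here $u_r$ is the probability, under regular inflows, that $i$ either is available at date 2, or first becomes available at date 3 and is then alone. This probability depends only on $r$. For $r=2$, we know that $j$ releases. For $r<2$, generator $i$ needs at least one inflow of 2 to return by date 3, and this prevents the generator that released at date 1 from returning.

*Step 4: The auction at date 0.* If $i$ releases, a regular inflow makes $r$ uniform on $\{0,1,2\}$. A burst gives each rejected generator the value $\beta\,\mathbf 1[i\ne1]+O(\beta^2)$, and gives $i$ the value $O(\beta^2)$. The winner's discounted continuation value is thus $\beta^3(u_0+u_1+u_2)/3+O(\beta^4)$, whoever wins. Averaging (12) yields
$$\begin{aligned}
\tilde p_{i-1}(i)&=P+\theta\chi_i\beta^3+O(\beta^4),\\
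\tilde p_{i+1}(i)&=P+\left(\theta\chi_i+\tfrac1{27}\right)\beta^3+O(\beta^4).
\end{aligned} \tag{13}$$
Here $P=\frac89\beta^2+O(\beta^3)$ does not depend on $i$, and
$$\chi_i=\tfrac53\,\mathbf 1[i\ne1]+\tfrac13\,\mathbf 1[i=2],\qquad\text{so }(\chi_1,\chi_2,\chi_3)=(0,2,\tfrac53).$$

Put $\Delta=1/27-2\theta>0$. There are three possible outcomes.

- *Generator $i$ wins with certainty.* By (13) and indifference bidding, $i-1$ is the unique lowest rejected bidder. But $\tilde p_i(i-1)-\tilde p_{i-1}(i)\ge\Delta\beta^3-O(\beta^4)$, which contradicts (10).
- *A lottery is held between $i$ and $i+1$.* Their indifference prices $\tilde p_i(i+1)$ and $\tilde p_{i+1}(i)$ differ by at least $\Delta\beta^3-O(\beta^4)$, which contradicts (4).
- *A lottery is held among all three.* Then $\bar p_1-\bar p_2=\frac12\theta(\chi_2-\chi_1)\beta^3+O(\beta^4)=\theta\beta^3+O(\beta^4)$, which contradicts (4). ■

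### 5.2 Consequences for Learning

Theorems 2, 3 and 4 combine into the following classification.

**Corollary 1:** *Fix $1\le d<n$ and $\beta\in(0,1)$. Under the priority rule, with date-dependent Markov strategies allowed:*

*(i) every market has a pure $\varepsilon$-MPE for every $\varepsilon>0$ if and only if $d\in\{1,n-1\}$;*

*(ii) every market has a pure $\varepsilon$-MPE with indifference bidding for every $\varepsilon>0$ if and only if $d=n-1$.*

*Both "only if" statements also hold under the lottery rule.*

Consider any learning procedure whose iterates are pure Markov profiles, as are those of GCR. In the markets of Theorem 2(b), every iterate and every limit leaves some generator a gain exceeding a fixed $\varepsilon>0$ at some date and state. This is true for all step sizes, initial conditions and methods of estimation. In the markets of Theorem 4, no limit is an equilibrium with indifference bidding.

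Thus, whenever $d\le n-2$, convergence to an indifference-price equilibrium cannot follow from Assumption 1 of GCR alone. For $n=d+2\ge4$, it does not help to require equal reservoirs and equal marginal inflow distributions as well.

## 6 Conclusions

Equal production capacities and all-or-nothing dispatch do not ensure that a hydro market has a pure equilibrium. Because a generator that waits may spill water, the order of dispatch determines which generators later share a period of scarcity. With correlated inflows, this effect can rule out indifference bidding among three generators and every pure Markov equilibrium among four.

Two questions remain open. Our counterexamples do not cover independent inflows, or the case in which all reservoirs receive exactly the same inflow, which is the setting of the symmetry lemma of GCR. Also, our existence theorem uses date-dependent strategies and, in general, a priority rule. We do not know whether stationary pure approximate equilibria always exist under the lottery rule when $d=1$ or $d=n-1$.
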